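\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\begin{trivlist}\item[\hspace{\labelsep}{\em Proof:}]}
{\hfill\rule{1.5ex}{1.5ex}\end{trivlist}}
\newcommand{\lb}{\texttt{[}}
\newcommand{\rb}{\texttt{]}}
\newcommand{\st}{{*}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\head}[1]{\smallskip\noindent{\bf\em #1}}

\title{Autoregressive Decoding is Fault Tolerant:\\
Universal Computation with Wrong, Missing and Extra Tokens}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model with bounded context is a universal computer under extended
autoregressive decoding, provided that it never misapplies a production rule.
We remove this proviso by proving a threshold theorem.
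There are a Lag system with context length $3$ and a constant $\varepsilon>0$
such that any model that follows its rules with probability at least
$1-\varepsilon$ per call can perform arbitrarily long computations reliably.
A wrong response may replace, omit or add a token, and may be chosen by an
adversary who sees the whole past.
A computation with time $t$ and space $s$ needs an encoded input of length
$s\cdot\mathrm{polylog}(t)$ and $\mathrm{poly}(t)$ calls, and fails with
probability at most $1/t$.
No reliable clock, position index or verifier is used.
Known reliable one-dimensional automata tolerate corrupted symbols on a fixed
lattice. Here the noise also creates and destroys the cells, at a constant rate.
\end{abstract}

\section{Introduction}

Schuurmans, Dai and Zanini \cite{sdz} asked whether an unaided language model
can be a general purpose computer.
They considered \emph{extended autoregressive decoding}, in which a short window
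advances through a sequence and each response is appended at the far end.
This process is a Lag system \cite{wang}, and they exhibited a universal Lag
system whose rules a prompted model executes.
Their argument, like its extension to untrained models \cite{lms}, needs every
call to be correct, and so it sets the temperature to zero.
If each call fails with probability $\varepsilon$, the guarantee for $V$ calls
decays as $(1-\varepsilon)^V$.
One could repeat each call and take a vote, but that requires the kind of
reliable external controller that \cite{sdz} set out to remove.
Is universality an artefact of exact decoding?

We prove that it is not.
One fixed Lag system, with responses of at most two symbols, simulates every
Turing machine for as long as desired whenever the error probability per call
is below a fixed constant.
As in other threshold theorems, the input is encoded with a redundancy that is
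polylogarithmic in the time bound.
The answer is read by a majority vote over the tokens of the sequence.

The closest earlier result is G\'acs's reliable one-dimensional cellular
automaton \cite{gacs86,gacs01}, and we use his idea of a tower of machines, each
simulating a more reliable one.
His noise changes the states of cells that stay in place.
A language model also decides where its response ends, so its mistakes insert
and delete cells.
This causes two new difficulties.
First, a large damaged region can grow exponentially through insertions, so it
has to be removed everywhere at once.
Second, removing it brings distant faults together, so no fixed geometry is
available in which the faults are sparse.

The proof proceeds in stages.
Section~\ref{sec:noisy} describes noisy decoding as the evolution of a ring of
cells, and Section~\ref{sec:boxes} introduces a geometry that follows the cells
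that survive.
Section~\ref{sec:wide} lets a cell read a wide window, in such a way that a fault
causes only a few errors however wide the window is.
Section~\ref{sec:rule} defines a self-repairing rule that encodes another ring,
and Section~\ref{sec:sim} shows that the encoded ring suffers far fewer faults,
for every arrangement of the noise.
Section~\ref{sec:prob}, which contains the only probabilistic estimate, shows
that faults high in the tower are very unlikely.
Section~\ref{sec:main} deduces the threshold theorem, Theorem~\ref{thm:main}.
Apart from Kleene's recursion theorem, the proof is self-contained.

\section{Noisy autoregressive decoding}
\label{sec:noisy}

Let $\Sigma^{\le2}$ denote the strings of length $0$, $1$ or $2$ over a finite
alphabet $\Sigma$, and let $L:\Sigma^3\to\Sigma^{\le2}$ be a Lag system.
Decoding starts from a string $x_1\ldots x_n$.
In iteration $i$ the model is shown $x_ix_{i+1}x_{i+2}$, and its response
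$y_i\in\Sigma^{\le2}$ is appended to the string.
A run is \emph{$\varepsilon$-accurate} if, for every $i$,
\[
\Pr\big[\,y_i\neq L(x_ix_{i+1}x_{i+2})\;\big|\;y_1,\ldots,y_{i-1}\,\big]\le\varepsilon .
\]
Nothing is assumed about which wrong response is given.

We need a model of computation that covers both this process and the machines
that it will simulate.
A \emph{history} is a finite sequence of cyclic strings, whose positions we call
\emph{cells}.
Each string arises from the previous one by an \emph{event}, which replaces the
symbol in one cell by a string of length at most $2$.
Accordingly the cell \emph{dies}, is rewritten, or \emph{splits}.
In a split it keeps the left symbol and a new cell is \emph{born} on its right.
The events are grouped into consecutive \emph{passes}, which measure time.
Distances are measured in the current ring.

A \emph{probe machine} has a set $A$ of states, which are bit strings.
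Each state $a$ selects one bit of the left or right neighbour, its \emph{probe},
and has two outputs $g(a,0),g(a,1)\in A^{\le2}$.
In a \emph{$T$-history} of the machine, each event is either a \emph{step}
$a\mapsto g(a,\beta)$ or a \emph{fault}.
A fault is arbitrary, and \emph{hits} the cells that it writes.
We require two properties.
\begin{enumerate}
\item[(R1)] No cell steps twice in one pass, or in the pass of its birth.
\item[(R2)] Suppose that during the last $T$ passes a cell and the neighbour it is
now probing have been adjacent, neither has split or been hit, and the probed
bit has had the constant value $\beta$.
Then the cell has stepped during these passes, and if it steps now it uses $\beta$.
\end{enumerate}

\begin{proposition}
\label{prop:lag}
Given a probe machine, let $L(xyz)=g(y,\beta)$, where $\beta$ is the bit of $x$ or
$z$ probed by $y$.
For every $T\ge3$, a noisy run of $L$ is a $T$-history starting from the ring
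$x_2\ldots x_n$, and its faults are the wrong responses.
\end{proposition}

\begin{proof}
Before iteration $i$, let the ring consist of $x_{i+1}$ and all later symbols.
The iteration replaces $x_{i+1}$ by $y_i$.
A pass is one trip around the ring, so every cell present at its start undergoes
exactly one event in it.
The symbol $x_{i+2}$ is the state of the right neighbour.
Under the hypothesis of (R2) for a left probe, $x_i$ is the state of the left
neighbour just before its latest event.
\end{proof}

\section{Scales and boxes}
\label{sec:boxes}

We make no attempt to optimize constants. Put
\[
Q=108\cdot200,\quad Q_0=3Q+4,\quad m=10^6,\quad \theta=4m,\quad M=10m\theta,\quad
r=10mQ_0M,\quad D=20r .
\]
The letter $C$ denotes constants determined by these numbers.
Next choose $Y$ and $G$ large compared with every such $C$.
We write $\eta$ for quantities of the form $C/Y$.
Last choose $\ell_0$ large.
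\emph{Level} $k$ of the tower has parameters
\[
\ell_k=108^k\ell_0,\quad T_k=2^{\ell_k},\quad \sigma_k=T_k^{100},\quad
\Theta_k=T_k^{106},\quad P_k=T_k^{108}=T_{k+1},\quad W_k=G^{k+1}.
\]
When working at one level we drop the index, and call level $k+1$ \emph{upper}.
Time is divided into \emph{epochs} of $P$ passes and \emph{slots} of $P/4$ passes.
A \emph{spell} is an interval of $\sigma/2$ passes that begins at a multiple of
$\sigma/4$.
All time intervals are truncated to the duration of the history.

A \emph{pillar} of an epoch is a cell that is alive throughout that epoch and the
two adjacent epochs.
For each epoch, cut the ring just before some of the pillars, into arcs that
contain at least $W$ and fewer than $2W$ pillars.
If there are fewer than $2W$ pillars, use the whole ring.
Such an arc, during the epoch, is a \emph{box}.
The same arc during all three epochs is the \emph{extension} of the box.
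A box can contain any number of cells that are not pillars.
Two boxes are adjacent if they are consecutive in one epoch, or if they belong
to consecutive epochs and share a cell at the boundary time.

We will count four kinds of \emph{incidents}: faults, pairs, errors and stains.
The last three are defined below.
Each incident occurs at some cell and time.
It \emph{marks} the boxes whose extensions contain it, together with their left
and right neighbours.
These form a connected set of at most nine boxes.
Two incidents are \emph{near} if they mark a common box.
This is so whenever they are at most $P$ passes and $C$ pillars apart.
A set of incidents is \emph{closed} if it contains every incident near one of
its members.
All our charging arguments follow chains of near incidents, so they hold
separately in every closed set.

\section{Wide windows from single probes}
\label{sec:wide}

A \emph{window rule} $F$ maps each string of $2r+1$ letters either to \emph{idle}
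or to a replacement, of length at most $2$, for the central letter.
We say that $F$ \emph{prescribes} this replacement.
Suppose that letters have $2\ell$ bits, and that $F$ is computed by a Turing
machine that fetches its input by queries (offset, bit index) and whose
configurations fit in $\ell$ bits.
It then takes at most $T$ steps.
We build a probe machine $\mathcal A(F)$.
Its state holds a letter, a configuration of this Turing machine, buffers,
counters, and \emph{public} registers $q_d,a_d$ for $|d|\le r$.
A counter that is out of range is treated as expired.

\head{Ticks.}
A cell groups its steps into ticks of $4T$ steps.
During a tick it probes all public bits of both neighbours.
Only at the end of the tick does it update its own registers, as follows.
The register $q_0$ holds its own query.
For $d\ne0$, it sets $q_d$ to the register $q_{d-\sgn d}$ of the neighbour in
direction $\sgn d$.
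If $q_d=(o,i)$ and $o=-d$, it sets $a_d$ to bit $i$ of its letter.
Otherwise it sets $a_d$ to the register $a_{d-\sgn o}$ of the neighbour in
direction $\sgn o$, if that is defined.
Thus a query travels to its addressee, and the answer returns to $a_0$.

\head{Rounds.}
In a round the cell runs the machine for $F$ from its initial configuration, for
at most $T$ steps.
Before each step it posts the current query and waits $20(r+1)T$ ticks.

\head{Moves.}
The cell works in \emph{attempts}, each with a candidate value of $F$.
An attempt fails as soon as more than $T^6$ of its rounds have returned other
values, and succeeds if it lasts $\sigma$ rounds.
On success with a candidate other than idle, the cell \emph{moves}: it is replaced
by cells that carry the letters of the candidate.
After a success or failure a new attempt begins, with the result of the last
round as its candidate.
Initial and newborn cells are \emph{fresh}: they are at the start of an attempt.

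\smallskip
Now fix a $T$-history of $\mathcal A(F)$.
A \emph{disturbance} is a fault or a move.
The start of the history also counts as one disturbance seen by each cell.
A round is \emph{sound} if no disturbance occurs within distance $r+1$, from $T$
passes before its start until its end.
Without disturbances, a public bit changes at most once in $3T$ passes.
By (R2), a step then takes at most $3T$ passes, a tick takes at most $12T^2$, and a
register with a constant source is correct after $25T^2$ passes.
By (R1), the wait for an answer lasts at least $60(r+1)T^2$ passes.
Hence a sound round returns the value of $F$ on the window and lasts at most
$T^5$ passes.
A disturbance spoils at most two rounds of any cell that it does not hit.

A \emph{pair} consists of a spell and two cells that are adjacent at its start
and both die in it.
It is located at the death of the left cell.
Pairs measure how much of the ring collapses at once.
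The cells that are alive throughout a spell are its \emph{survivors}.
Cutting just before each survivor divides the ring into \emph{gaps}.

\begin{lemma}
\label{lem:gap}
A gap with $n$ faults and pairs contains, during its spell, at most $2+3n$
faults and moves, and at most $4+4n$ cells in all.
\end{lemma}

\begin{proof}
The number of initial cells exceeds the number of pairs by at most $2$.
A full attempt lasts more than $\sigma$ passes.
So each initial cell moves at most once, and each fault allows at most two
further moves.
Every other cell is born in a fault or a move.
\end{proof}

A move of a cell $c$ is \emph{proper} if the following hold for the preceding
$\sigma$ passes.
\begin{enumerate}
\item[(a)] The cell was alive throughout, did not move, and was not hit.
\item[(b)] At most $Y$ disturbances occurred within distance $r+1$ of it.
\item[(c)] $F$ prescribes the move on every window that $c$ kept for $T^{12}$
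consecutive passes.
\end{enumerate}
An \emph{error} is a fault, an improper move, or a \emph{stall}.
A stall is recorded at $c$ whenever $F$ has prescribed the same move for $\Theta$
passes in which $c$ neither moved nor suffered an error. It changes no letter.

\begin{lemma}
\label{lem:err}
A closed set with $f$ faults and $p$ pairs has $e\le4f+\eta p$ errors.
\end{lemma}

\begin{proof}
Faults and moves that violate (a) account for at most $3f$ errors.
Call an interval of $\sigma$ passes \emph{rough} for $c$ if it violates (b).

Suppose a move satisfies (a) and (b).
Its attempt covers the preceding $\sigma$ passes.
A window kept for $T^{12}$ of them is seen by more than $T^6$ sound rounds, so it
agrees with the candidate. Thus (c) holds.

Suppose $F$ prescribes $y$ for $\Theta$ passes in which $c$ is not hit and has no
rough interval.
An attempt then lasts at most $3T^5\sigma$ passes, and has fewer than $T^6$ unsound
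rounds within this period.
An attempt with a candidate other than $y$ ends within $T^{12}$ passes, and the
next candidate is $y$ unless the last round was unsound.
So a new attempt with candidate $y$ starts within $3T^5\sigma+\sigma$ passes, and it
succeeds. There is no stall.

Each remaining error at $c$ is therefore preceded, within $\Theta$ passes, by a
rough interval.
That interval meets a spell in which it has more than $Y/3$ disturbances within
distance $r+1$ of $c$.
These lie in at most $2r+4$ gaps.
By Lemma~\ref{lem:gap}, at least $Y/6$ of them lie in gaps with $n\ge1$.
The faults and pairs of these gaps are near the error, and all such gaps
together contain at most $10(f+p)$ disturbances.
Each disturbance is used by at most $C$ cells, at most four times by each.
So there are at most $\eta(f+p)$ remaining errors.
\end{proof}

Until Section~\ref{sec:main}, ``move'' now means a proper move.
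Say that an interval of cells \emph{rests} at the end of any $T^{13}$ passes in
which its letters did not change.
Conditions (a)--(c) give the following principle, for an evolving interval $J$
of at most $r$ cells.
\begin{enumerate}
\item[$(\ast)$] If a cell of $J$ moves, then $J$ has rested within the last
$\sigma/4$ passes, and the move was prescribed during every rest of $J$ in the
last $3\sigma/4$ passes.
\end{enumerate}
Between two rests, no cell moves twice and no newborn cell moves.
Events at different cells commute.
So the current content of $J$ arises from its last rest by applying some of the
moves prescribed then, followed by the errors that have occurred since.

\section{A self-repairing rule}
\label{sec:rule}

We now define a window rule $F$ that simulates an upper probe machine whose
states have $Q\ell$ bits.
The letters are the \emph{brackets} $\lb,\rb$, the \emph{guards} $\langle,\rangle$,
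and the \emph{content} letters $0,1,\st$ and $(i,u)$, where $1\le i\le Q$ and
$u\in\{0,1\}^\ell$.
The letters $(i,u)$ are called \emph{pieces}.
An upper state $a=u_1\ldots u_Q$ is spelled $\bar a=(1,u_1)\ldots(Q,u_Q)$.

\subsection{Words and patterns}

An upper step is broken into \emph{edits}, each inserting or deleting one letter.
The words that occur in the following list are \emph{legal}.
\begin{enumerate}
\item The \emph{waiting} word $\lb\bar a\rb$ has two edits, which lead to
$\lb\bar a\beta\rb$ for $\beta=0,1$.
\item Let $v$ be empty, $\bar a'$ or $\bar a'\st\bar a''$, according as $g(a,\beta)$
is empty, $a'$ or $a'a''$.
Starting from $\lb\bar a\beta\rb$, the letters of $v$ are inserted one at a time
before the closing bracket.
\item Then the first content letter is deleted repeatedly, until $\lb v\rb$ is
reached, or $\lb\beta\rb$ if $v$ is empty.
Every word $\lb u\beta v\rb$, with $u$ a proper suffix of some $\bar a$ and $v$ of
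one of the three forms, is legal and is treated in this way.
\item A split ends with the edits
$\lb\bar a'\st\bar a''\rb\to\lb\bar a'\lb\st\bar a''\rb\to
\lb\bar a'\rb\lb\st\bar a''\rb$.
The middle word is \emph{budding}.
The result is two legal words.
The second is a \emph{bud}, and its edit leads to $\lb\bar a''\rb$.
\end{enumerate}
The edit of $\lb\beta\rb$ deletes $\beta$, but $\lb\rb$ is not legal.
A waiting word \emph{stands for} $a$, a bud stands for $a''$, and every other word
stands for the states in its $v$.
A word is \emph{dying}, \emph{routine} or \emph{splitting} if it stands for zero, one
or two states, respectively.
Legal words have at most $Q_0$ letters, and adjacent letters differ.

A \emph{pattern} of a legal word is obtained by repeating each letter $M$ times,
except at the place of the edit.
A letter being deleted appears $j$ times, where $\theta\le j\le M$.
A letter being inserted appears $j$ times, where $0\le j<\theta$.
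The \emph{actor} is the last of these $j$ cells, or the preceding cell if $j=0$.
Its move advances the edit by one cell.
The patterns of $\lb\beta\rb$ are continued by the \emph{final patterns}
\begin{gather*}
\lb^M\beta^{\theta-1}\rb^M\to\cdots\to\lb^M\rb^M\to\langle\,\lb^{M-1}\rb^M\to
\langle\,\lb^{M-1}\rb^{M-1}\rangle\\
\to\langle\,\lb^{M-2}\rb^{M-1}\rangle\to\langle\,\lb^{M-2}\rb^{M-2}\rangle\to\cdots\to
\langle\,\rangle .
\end{gather*}
Each has one actor that produces the next, and the actor of $\langle\,\rangle$
deletes the left guard.
The guards keep the brackets of neighbouring dying words from merging.
A dying word therefore disappears one cell at a time, even when all its
neighbours are dying too.

\subsection{The rule}

A maximal run of equal letters is \emph{long} if it has at least $\theta$ cells,
and \emph{short} otherwise.
The \emph{skeleton} of a string lists the letters of its long runs, omitting
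guards and merging equal neighbours.
A \emph{tidy} stretch is a sequence of consecutive long runs that spells a legal
word, in which all runs except the first and last have length at most $M$.
A cell is \emph{surplus} if its run has $M$ cells to its left, or, when the letter
is $\lb$, to its right instead.

A cell that lies in an occurrence of a pattern is idle unless it is the actor.
The actor advances the edit, with two qualifications.
\begin{itemize}
\item The actor of a waiting word finds, in the skeleton of its window, the
shortest legal word adjoining on the probed side.
It takes $\beta$ to be the probed bit of the first complete $\bar a$ in that word,
or $0$ if there is none.
If the other bit has been partly inserted, the actor deletes itself.
Otherwise it inserts $\beta$.
\item The actor of a bud advances only if the bud is preceded by $\rb^M$.
Otherwise it duplicates itself if $j<M$, and is idle if $j=M$.
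\end{itemize}
The brackets ensure that two patterns overlap only when a bud ends a budding
pattern. The bud is then idle, so there is no conflict.

A cell that lies in no pattern obeys the \emph{repair rule}.
It deletes itself if it is a guard, is surplus, ends a short run, or ends a long
run that belongs to no legal word in the skeleton of its window.
It duplicates itself if it ends a run of length less than $M$ in a tidy stretch.
Otherwise it is idle.
Note that the repair rule finishes each edit once $j$ has crossed $\theta$.

\subsection{The tower}

Fix the Turing machine $U$ that is to be simulated.
We add two fields to $\mathcal A(F)$. Neither affects the other fields.

The \emph{payload} is a second copy of the construction of Section~\ref{sec:wide},
sharing its ticks, with $T^{20}$ in place of $\sigma$ and $T^{26}$ in place of $\Theta$.
The arguments of that section hold for these values too.
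Its rule only rewrites letters, and simulates a step of $U$ by three moves.
The head cell writes its symbol and offers the new state to a neighbour, the
neighbour accepts, and the offer is erased.
At each moment exactly one cell is not idle.
When $U$ halts, its answer bit spreads from neighbour to neighbour.

The \emph{display} is one bit, set at the end of each round for $F$.
If the skeleton of the window contains a complete $\bar a$, the round also reads
the display bit of the nearest one, and the cell copies it.
Otherwise the cell displays $1$ exactly when its payload holds the answer $1$.

\begin{proposition}
\label{prop:tower}
If $\ell_0$ is large, there are probe machines $\mathcal A_0,\mathcal A_1,\ldots$ such
that $\mathcal A_k$ has states of $200\ell_k$ bits, and $\mathcal A_k=\mathcal A(F_k)$
where $F_k$ is the above rule for the upper machine $\mathcal A_{k+1}$.
\end{proposition}

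\begin{proof}
The counters and buffers need fewer than $190\ell$ bits, and the registers need
$O(\log\ell)$ bits. Also $200\ell_{k+1}=Q\ell_k$.
A step of $\mathcal A(F)$ copies and compares fields, increments counters, and
performs at most one step of the program for $F$.
So, given the text of that program, the probe and each bit of $g(a,\beta)$ are
computable from $a$ in space $O(\log\ell)$.
Given these bits for the parameter $108\ell$, the rule for the parameter $\ell$ is
computable with a bounded number of pointers into the window.
By the recursion theorem there is one program that, given $\ell$, computes the
rule using its own text as the upper program.
It works in space $O(\log\ell)$, so its configurations fit in $\ell$ bits for all
$\ell\ge\ell_0$.
\end{proof}

The \emph{encoding} of an upper ring replaces each state $a$ by the pattern of
$\lb\bar a\rb$ with $j=0$, in fresh cells.

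\section{Simulating one level with the level below}
\label{sec:sim}

Fix a $T$-history of $\mathcal A_k$ that starts from an encoding.
We construct an upper history from it, using only the past at each moment.
We will stop before any ring becomes shorter than $D$.

We maintain a collection of \emph{units}.
Each has a legal word, an upper cell for each state that the word stands for,
and an interval of cells called its \emph{body}.
Cells outside all bodies are \emph{debris}.
Initially the bodies are the patterns of the encoding.
Cells born in a body belong to it.
A cell of a body that is written by an error is a \emph{stray} until it shares a
run with a non-stray cell of the body.
Strays at either end of a body become debris.
Units change in three ways.

\head{Settling.}
Consider a rest of the body together with $M$ cells on each side.
If the skeleton of the body is $\lb\bar a'\rb\lb\st\bar a''\rb$ and the inner $\rb$
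has a run of $M$ cells, the unit divides into two.
If a pattern of the skeleton of a body occurs in its place, the unit
\emph{settles}: it takes this word, and this occurrence as its body, with no strays.
When the word thereby changes from $\lb\bar a\rb$ to $\lb\bar a\beta\rb$, the upper
cell makes the step $a\mapsto g(a,\beta)$.
A unit that settles on $\lb\beta\rb$ becomes a \emph{remnant}.
It lasts until its cells have died, or until an error in it turns it into debris.

\head{Adoption.}
Suppose a pattern of a routine or splitting word rests, and its first content
cell is debris.
It becomes a new unit, and its upper cells are inserted by faults.
If it contains a unit, necessarily a bud, that unit is removed by a fault.

\smallskip
A body is \emph{clean} from the start, a settling or an adoption until the next
error in it.
Cells outside clean bodies are \emph{dirty}.
A cell receives a \emph{stain} when it becomes dirty or is born dirty, and at the
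start of each epoch while it is dirty.
An \emph{agitation} is an error, a move of a dirty cell, a move in a dying or
splitting unit, an upper step that is a death or split, or a discarding, which
we define next.

\head{Discarding.}
A unit is discarded if, counting since its adoption, either
\begin{enumerate}
\item[(i)] $Y$ agitations have occurred within distance $D$ of it in the current
slot, or
\item[(ii)] it is not a remnant, and in the current and three preceding slots $m$
errors have occurred within distance $r$ of it, and not beyond the nearest
non-remnant body on either side.
\end{enumerate}
Its body becomes debris and its upper cells are removed by faults.
Both parts of a divided unit inherit its counts.

A cell lies \emph{under} the last upper cell whose body begins at or before it.

\begin{lemma}
\label{lem:sim}
The upper history is a $P$-history of $\mathcal A_{k+1}$.
Let $Z$ be a closed set with $e$ errors, $p$ pairs and $z$ stains, and let $f^+$
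upper faults be caused by discardings and adoptions at its stains.
Let $n'$ be the number of upper faults and pairs that mark an upper box lying over
a box marked by $Z$. Then
\[
f^+\le200e/m+\eta n',\qquad p\le Ce+17n',\qquad z\le Ce+n'.
\]
\end{lemma}

The constants $200$ and $17$ do not depend on $m$, and this is what makes the
tower contract.

\begin{proof}
Let $w$ be the number of discardings in $Z$.
We establish six claims, the first two by a joint induction on time.

\head{Claim 1}
The skeleton of a non-remnant body is its word or the result of an edit of that
word, and the body has at most $r/10$ cells.
In a clean body at most one move is prescribed at a time, the patterns and edits
are followed as described, and successive moves are more than $\sigma/2$ passes
apart.

\head{Claim 2}
Suppose there is no agitation within distance $D$ of a unit or dirty cell for
$T^{107}$ passes.
After the first $C\Theta$ of them, all cells within distance $2r$ lie in clean
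routine bodies.
Those within distance $r$ complete an edit every $C\Theta$ passes, provided, for a
waiting word, that the bit it reads is constant.

\head{Claim 3} The upper history satisfies (R1) and (R2).

\head{Claim 4} There are at most $3w+2e/\theta$ adoptions.

\head{Claim 5} Cells become dirty or are born dirty at most $C(e+w)$ times, and
dirty cells make at most $C(e+w)$ moves.

\head{Claim 6} The three inequalities hold.

\smallskip
Call a period as in Claim 2 \emph{calm}.
By (i), every full slot in the life of a unit contains a calm period.
Hence a unit is dying or splitting for less than two slots, and the edits that
follow an upper step are finished within two slots.
By (ii), a body has suffered at most $m$ errors since it last settled or was
adopted.

\head{Proof of Claim 1:}
There are at most $2m<\theta-1$ strays, so they form only short runs.
We show, from one rest to the next, that the non-stray cells remain in the order
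of the letters of the word and its edit, and that every letter not being edited
keeps a long run. This gives the statement about the skeleton.

Assume this at a rest, and consider a pattern that contains a non-stray cell.
The body begins with $\lb$ and ends with $\rb$.
If the pattern has two guards, one of its bracket runs consists of strays or is
empty, so both are short.
Otherwise we compare its long runs with the skeleton.
It must be a pattern of the skeleton, of one of two words that make up the
skeleton, or of the bud of a budding skeleton, or else a budding pattern whose
bud is this body.
Thus any pattern move in the body either directly follows a settling, or deletes
a cell of a short run, or regrows the $\st$ of a bud.
Every long run of the body lies in a legal word of the skeleton.
So, apart from one move of the actor after a settling, the moves in the body
delete surplus cells, delete cells of short runs, or lengthen long runs up to $M$.

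For each letter not being edited, consider
$\min\{M-\theta,\sum(\text{length}-\theta)_+\}$, where the sum is over its runs.
This starts at $M-\theta$, and none of these moves decreases it.
An error decreases it by at most $\theta+1$.
By $(\ast)$ it stays positive.
At a division the new bracket has its full value, and the argument continues for
both parts.
Similarly, the sum of $\max\{\text{length},M\}$ over the runs of the body is at
most $(Q_0+1)M$ after the actor's move.
It increases only through errors, by at most $4M$ each. This bounds the size.

A clean body is a pattern, or is finishing an edit by the repair rule, or is the
single guard $\rangle$.
In each case at most one of its cells is not idle, whatever lies outside.
If two moves were at most $\sigma/2$ apart, then by $(\ast)$ both would be prescribed
at the same rest.

\head{Proof of Claim 2:}
In a calm period only clean routine bodies change, and their lengths vary by a
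factor of less than $2$.
No other cell within distance $5r$ can be prescribed the same move for $\Theta$
passes, since its move or stall would be an agitation.
This excludes clean dying and splitting units, and dirty patterns that are dying
or final.
(If a single $\rangle$ is held up in a pattern, the actor of that pattern has a move.)

The only routine body that can be a proper part of a pattern is a bud.
Within $C\Theta$ passes a clean bud has finished its edit or has become static.
By Claim 1 rests are frequent, so every other dirty pattern is settled or adopted,
unless it is the static bud of a dirty budding unit.
Outside patterns, a dirty guard, surplus cell or short run would be prescribed a
deletion throughout, so there are none.
The remaining dirty runs are therefore long.
Within distance $3r$, each of them either lies in no legal word, and is prescribed
a deletion, or lies in a maximal tidy stretch, which has a run to lengthen or is
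a pattern.
All these cases are excluded.
Finally, an edit takes at most $2M$ moves, and each takes less than $\Theta$ passes.

\head{Proof of Claim 3:}
Each upper step needs a new rest after a change in the body, which gives (R1).
Assume the hypothesis of (R2) for an upper cell $c$ and its neighbour $c'$.
Take a calm period for the unit of $c$ in the preceding slot, and let $t_0$ be its
midpoint.
At $t_0$ the two bodies are clean and contiguous.
From then on, each complete $\bar a$ in the word of $c'$ is a state that $c'$ has
held during the last $P$ passes.

By (ii), fewer than $m$ errors occur after $t_0$ in or between the two bodies.
So the cells between them are former strays, fewer than $\theta$ in all, and
fragments of the two brackets that were left behind in fewer than $m$ settlings.
These do not alter the skeleton.
By the size estimate in the proof of Claim 1, the whole stretch has fewer than $r$
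cells.
Thus the actor of $c$ reads the correct bit $\beta$ at all times after $t_0$.

If $c$ had entered its present state before $t_0$, it would have stepped again
within the calm period.
So it entered this state by a step after $t_0$.
Since then, cells with the letter $1-\beta$ can have been inserted at the end of the
word only by errors, and these are too few to form a long run.
This proves (R2).

\head{Proof of Claim 4:}
Call a cell written by an error \emph{young} until it lies in a long run or a
clean body. Call all other cells \emph{old}.
A \emph{block} is a maximal set of old piece cells in the debris that are not
separated by a body or an old bracket.
Initially there are no blocks.
An adoption removes at least one block and splits none.
A discarding creates at most two, and a move that was already prescribed to the
actor creates at most one more.
A settling, or an error in a remnant, releases no old piece.
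Deletions and duplications create no blocks.
When young cells become old in a run that already has an old cell, no block is
created or split.
When a run of young cells becomes long, the number of blocks rises by at most
one, and $\theta$ young cells are used up.
At most $2e$ young cells are ever written, and the claim follows.

\head{Proof of Claim 5:}
An error or discarding makes at most $r$ cells dirty, and leaves at most one move
already prescribed to a clean actor.
Patterns whose actors insert a new letter become clean when they rest.
So every other birth from a dirty cell is a duplication in a tidy stretch.
In particular, at most $C(e+w)$ dirty runs of content letters ever arise.

Once a tidy stretch has rested, $(\ast)$ shows that until an error occurs in it
its runs only grow, to length at most $M$, and lose only surplus cells.
This continues until it is a pattern.
It then becomes clean, or waits as a bud, or, if it is dying, loses its content
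without any further growth.
Charge its at most $Q_0M$ duplications to the error that interrupts this process,
or, if there is none, to one of its dirty content runs.
Each is charged by at most two stretches.
This bounds the births.
While a cell is dirty, its only other moves are to become a guard and to die.

\head{Proof of Claim 6:}
A clean dying or splitting unit makes at most $C$ moves.
By Claims 4 and 5, all but $C(e+w)$ of the agitations can therefore be charged to
upper deaths and splits of the last two slots, at most $C$ to each.

Consider a unit, or a cell that stays dirty, that sees $Y$ agitations within
distance $D$ in one slot.
Choose an upper spell that contains this slot and the two before it.
Every survivor of this spell has a body, which the unit or cell cannot pass.
So at most $C$ upper gaps contribute.
By Lemma~\ref{lem:gap}, those without upper faults and pairs contribute at most
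$C\le Y/2$ agitations.
The other gaps, over all choices of unit, cell and slot, account for at most $Cn'$
agitations.
Each agitation is seen by at most $C$ units and cells.
So the situation considered arises at most $\eta(e+w+n')$ times.

This bounds the discardings of type (i).
An error is counted in (ii) by at most three units.
A count passes through at most two divisions, because the states produced by an
upper split start new attempts.
Hence $w\le12e/m+\eta(e+w+n')$, and so $w\le13e/m+\eta n'$.
A discarding causes at most two upper faults and an adoption at most three.
By Claim 4, $f^+\le11w+6e/\theta\le200e/m+\eta n'$.

By Claim 2, a cell that is dirty for a whole slot sees $Y$ agitations in it.
Together with Claim 5 this gives $z\le Ce+n'$.

A cell belongs to at most four pairs.
So at most $C(e+w)\le Ce+n'$ pairs have a member that is dirty during the spell.
By Claim 1, two cells of one clean body do not form a pair.
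The end cells of a clean body die only as guards.
So every other pair consists of guards of two adjacent remnants.
Their upper cells $u,u'$ died by steps within the last three slots, and every
upper cell between them has died too.
Take an upper spell containing these slots.
If both $u$ and $u'$ were alive at its start, then $u$ and its right neighbour at
that time form an upper pair.
Otherwise one of them was born in the spell and died by a step in it, so it was
hit by a fault in the spell.
A remnant has two guards, which belong to at most eight pairs, and a fault hits at
most two cells.
So there are at most $16n'$ such pairs.
\end{proof}

\section{Faults at high levels are rare}
\label{sec:prob}

Fix $K$ and a ring of at least $10D$ fresh level-$K$ cells, and encode it $K$ times.
Let $L$ be the Lag system of $\mathcal A_0$.
Run it for $V=\sigma_K$ iterations, and assume that the encoded ring has at most $V$
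cells.
Proposition~\ref{prop:lag} and Lemma~\ref{lem:sim} give a $T_k$-history at each
level $k\le K$.
We stop all of them immediately after the first fault at level $K$, if there is one.
No attempt at level $K$ has time to succeed, so no level-$K$ cell is born or dies
before the stop.
In particular, every ring stays long.

We will show that faults at a high level require many wrong responses, in places
that can be described cheaply \emph{before} they occur.
The \emph{shadow} of a set of boxes is the set of upper boxes that at some time lie
over a cell in the extension of one of them.
For a given epoch, call an upper cell \emph{steady} if it is alive throughout that
epoch, the two before it and the one after it.

\begin{lemma}
\label{lem:shadow}
The extension of a box marked by $z$ stains meets the bodies of at most $4W_k+Cz$
steady upper cells.
A connected set of $x$ boxes, marked by $z$ stains in total, has a connected shadow
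of at most $4+20x/G+Cz$ boxes.
\end{lemma}

\begin{proof}
Distinct steady cells have distinct bodies during the three epochs.
Suppose such a body meets the extension at some moment.
If it is dirty then, charge it to a stain of the cell where they meet.
If it is clean, its first cell lies in this extension or the one on its left, and
stays alive while the body is clean.
That cell is either a pillar, or is dirty just before or just after this clean
period, within the three epochs.
The two boxes have fewer than $4W_k$ pillars, and each stain is charged at most $C$
times. This proves the first statement.

At each moment the upper boxes over an arc form an interval.
Its ends move by at most one box at a time within an upper epoch, and pass to
adjacent boxes between upper epochs. So the shadow is connected.

Take a walk of length at most $2x$ through all the boxes, and cut it into at most
$1+2x/G$ segments of length at most $G$.
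The extensions of a segment meet at most two upper epochs.
Fix one of them.
Its pillars are steady for all boxes of the segment.
Say that such a pillar is \emph{touched} if its body meets one of these extensions.
The segment is connected and bodies change gradually, so the segment stays between
two consecutive untouched pillars.
Hence in all but two of its shadow boxes in this upper epoch, all of the at least
$W_{k+1}$ pillars are touched.
By the first statement, the number of touched pillars, summed over upper epochs, is
at most $12W_kx+Cz$.
So the shadow has at most $4(1+2x/G)+12x/G+Cz$ boxes.
\end{proof}

\begin{lemma}
\label{lem:prob}
There is $\varepsilon>0$, independent of $K$ and of the ring, such that in every
$\varepsilon$-accurate run, for all $j\le K$ and $n\ge1$,
\[
\Pr[\text{level $j$ has at least $n$ faults}]\le
\exp\big(6V\,T_{j+1}^{-10}\big)\;T_{j+1}^{-n}.
\]
Moreover, the number of stains at each level is at most $C$ times its number of faults.
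\end{lemma}

\begin{proof}
Working upwards from level $0$, call a box \emph{active} if it is marked by an
incident, or lies in the shadow of a connected component of active boxes of the
level below that contains an incident.
For $k\ge j$ let $X_k$ consist of all active boxes.
Working downwards, for $k<j$ let $X_k$ be the union of the components that contain
an incident and whose shadow meets $X_{k+1}$.
Shadows are connected, so these shadows lie entirely in $X_{k+1}$.
The incidents that mark $X_k$ form a closed set.
Let $f_k,e_k,p_k,z_k$ count its faults, errors, pairs and stains, and let $x_k=|X_k|$.

\head{Claim 1} For all $k$, we have $f_{k+1}\le f_k/256$ and $e_k+p_k+z_k\le Cf_k$.
For $k\le j$, we have $x_k\le Cf_0/256^k$.

\head{Claim 2} For $k<j$, the number of level-$k$ cells under $X_{k+1}$, summed over
the starts of level-$k$ epochs, is at most $P_{k+2}^3f_0$.
At most $P_1^2f_0$ iterations take place in $X_0$.

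\head{Proof of Claim 1:}
Every upper fault counted by $f_{k+1}$ is caused at a stain whose component belongs
to $X_k$.
So Lemma~\ref{lem:sim} applies with $f_{k+1}\le f^+$ and $n'\le f_{k+1}+p_{k+1}$.
Let $C_1\ge1$ be the constant in its bound on $p$.
We show by downward induction that $p_k\le16C_1f_k$, starting from $p_K=0$.
By the induction hypothesis $n'\le17C_1f_{k+1}$.
Since $\eta$ is small, this gives $f_{k+1}\le400e_k/m$, and then
\[
p_k\le C_1e_k+17^2\cdot400\,C_1e_k/m\le2C_1e_k .
\]
Lemma~\ref{lem:err} now gives $e_k\le8f_k$.
Hence $p_k\le16C_1f_k$, $z_k\le Cf_k$, and $f_{k+1}\le3200f_k/m\le f_k/256$.
Taking $j=0$ proves the last statement of the lemma.

For $k<j$, each component of $X_k$ contains an incident, so there are at most $Cf_k$
components.
By Lemma~\ref{lem:shadow}, $x_{k+1}\le Cf_k+20x_k/G\le Cf_k+x_k/512$.
Since $x_0\le Cf_0$, the claim follows.

\head{Proof of Claim 2:}
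For $k\le j$, let $N_k$ be the number of cells in extensions of boxes of $X_k$, summed
over the starts of passes.
We first show that $N_k\le P_{k+1}^2f_0$.
For $k=K$ this is clear, since the ring does not change before the stop.
For $k<K$, fix an epoch, a moment in its extensions, and an upper spell whose
survivors are steady for this epoch.
Every dirty cell has a stain in the current epoch.
Every clean cell lies in a unit of at most $r$ cells, which has, or had in the last
two slots, an upper cell in a gap of this spell.
The units that meet one extension lie in consecutive gaps.
Each of these gaps but the first begins with a survivor whose body meets the
extension.
By Lemma~\ref{lem:shadow}, a box marked by $z$ stains thus involves at most
$1+4W_k+Cz$ gaps.
The faults and pairs of these gaps mark the shadow, so they are counted in
$f_{k+1}+p_{k+1}$.
Each of them is relevant to at most $\sigma_{k+1}$ epochs.
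By Lemma~\ref{lem:gap} and Claim 1,
\[
N_k\le CP_k\big(W_kx_k+z_k+\sigma_{k+1}(f_{k+1}+p_{k+1})\big)\le P_{k+1}^2f_0 .
\]
The case $k=0$ bounds the iterations.

Now let $k<j$, and consider a cell under $X_{k+1}$ at the start of an epoch.
If it is dirty, it receives a stain that is counted in $z_k$.
If it is clean, its unit has or recently had an upper cell that is counted in
$N_{k+1}$.
So the total is at most $z_k+CP_{k+1}N_{k+1}\le P_{k+2}^3f_0$.

\head{The union bound.}
Suppose $f_j\ge n$, so that $f_0\ge256^jn$.
We describe the $f_0$ wrong responses in $X_0$ as follows.
List all level-$j$ cells at the starts of level-$j$ epochs, in order of time and
position.
This list has at most $3V$ entries.
Flag the first and last cell of each box of $X_j$.
For $k=j-1,\ldots,0$, list in the same way the level-$k$ cells under the flagged
boxes of level $k+1$, and flag the first and last cell of each box of $X_k$.
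Finally list the iterations in the flagged boxes of level $0$, and flag the faults.
A \emph{description} consists of the positions of the flags in these lists.

The boxes depend on the future.
However, the units and upper histories depend only on the past.
Once a description is fixed, the lists can therefore be built as the run proceeds,
and it is known before each iteration whether it is flagged.
So a fixed description with $f_0$ flagged iterations selects $f_0$ wrong responses
with probability at most $\varepsilon^{f_0}$.

It remains to count descriptions for a given value of $f_0$.
Let $A$ denote constants that may depend on $\ell_0$, but not on $j$, $K$ or the ring.
At level $k$ there are at most $y_k=Cf_0/256^k$ flags, of two kinds.
For $0<\lambda\le1$, a set of size $N$ has at most $\lambda^{-y}\exp(\lambda N)$ subsets
of size at most $y$.
For $k<j$ take $\lambda=256^{-k}P_{k+2}^{-3}$.
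By Claim 2 there are at most $\exp(Af_0(108/256)^k)$ choices.
At level $j$ take $\lambda=T_{j+1}^{-10}$, which gives at most
$\exp(Af_0+6VT_{j+1}^{-10})$ choices.
The flagged iterations can be chosen in at most $\exp(Af_0)$ ways.
Since $\sum_k(108/256)^k$ converges, the probability is at most
\[
\exp\big(6VT_{j+1}^{-10}\big)\sum_{f_0\ge256^jn}(A\varepsilon)^{f_0}.
\]
As $T_{j+1}=2^{108^{j+1}\ell_0}$, a small enough $\varepsilon$ makes the sum at most
$T_{j+1}^{-n}$ for all $j$ and $n$.
\end{proof}

\section{A fault tolerant universal Lag system}
\label{sec:main}

Write a configuration of a one-tape Turing machine as a string of tape symbols,
with the state attached to the scanned symbol.

\begin{theorem}
\label{thm:main}
For every one-tape Turing machine $U$ there are a Lag system
$L:\Sigma^3\to\Sigma^{\le2}$, a map $\mathrm{out}:\Sigma\to\{0,1\}$, and constants
$\varepsilon>0$ and $c$ with the following property.
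For every $t\ge c$ there are a number $V\le t^c$ and a substitution $\varphi_t$, which
replaces each symbol of a configuration by a block of at most $(\log t)^c$ symbols
of $\Sigma$. Both are computable from $t$ in time $\mathrm{polylog}(t)$.
Let $w$ be a configuration of length $s$, where $c\le s\le t$.
Suppose that $U$, started on $w$, stays within these $s$ cells and halts within $t$
steps with answer $b\in\{0,1\}$.
Start any $\varepsilon$-accurate run of $L$ on an arbitrary symbol followed by
$\varphi_t(w)$.
Then with probability at least $1-1/t$ the run lasts at least $V$ iterations, and
$\mathrm{out}(x_i)=b$ for at least nine tenths of the symbols $x_2,\ldots,x_{V+1}$.
\end{theorem}

\begin{proof}
Let $L$ be the Lag system of $\mathcal A_0$, let $\mathrm{out}$ be the display bit, and
take $\varepsilon$ from Lemma~\ref{lem:prob}.
Let $K$ be least with $T_K\ge t$, so that $K=O(\log\log t)$, and let $V=T_K^{100}$.
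The substitution $\varphi_t$ turns each symbol of $w$ into a fresh level-$K$ cell, with
that symbol as its payload and $\st$ as its letter, and encodes this cell $K$ times.
The blocks have length $((Q+2)M)^K\le T_K$.

By Lemma~\ref{lem:prob}, level $K$ has a fault with probability at most $2/T_{K+1}$.
For $k<K$, take $n=\lceil6VT_{k+1}^{-10}\rceil\ge T_K$ in the same lemma.
Level $k$ has at least $n$ faults with probability at most $2^{-T_K}$.
So with probability at least $1-1/t$ the run is not stopped, and the total number
$f_k$ of faults at each level $k<K$ is at most $6VT_{k+1}^{-10}$. Assume this.

Call a cell \emph{bad} in a pass if it displays $1-b$ at some moment of the pass, or
takes part in a disturbance, counting the start of the history.
Let $B_k$ be the number of bad level-$k$ cells, summed over passes.

Level $K$ has no faults or pairs, so its payload has no errors.
Within $(3t+s)T_K^{26}$ passes the answer has reached every cell.
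No window at this level contains a complete $\bar a$, so from the next round on every
cell displays $b$.
Hence $B_K\le T_K^{30}$.

Let $k<K$.
A move that satisfies condition (a) uses up $\sigma_k$ passes of the life of its cell.
So level $k$ has at most $3V/\sigma_k+3f_k$ faults and moves, proper or not.
It has at most $T_K^2\le V/\sigma_k$ initial cells.
Consider a cell that has no disturbance within distance $r+1$ in a given pass or the
preceding $3T_k^5$ passes.
Suppose that its window consists of clean bodies whose upper cells have not been bad
in the last $P_k$ passes.
These bodies are routine, and every complete $\bar a$ in them is a state held during
those passes.
The last round of the cell was sound, so the cell displays $b$.
We count the exceptions, using the bound on stains from Lemma~\ref{lem:prob}:
\[
B_k\le CT_k^5(V/\sigma_k+f_k)+CP_k(f_k+B_{k+1})
\le VT_k^{-90}+T_{k+1}^2(f_k+B_{k+1}).
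\]
Since $T_1^2\cdots T_k^2\le T_k^3$, it follows that
\[
B_0\le T_K^{33}+\sum_{k<K}\big(VT_k^{-87}+6VT_{k+1}^{-7}\big)<V/10 .
\]
The symbols $x_2,\ldots,x_{V+1}$ are the states of level-$0$ cells, at most one for
each cell and pass. This proves the theorem.
\end{proof}

Taking $U$ universal gives a single Lag system and a single threshold for all
computations.
A smaller failure probability $\delta$ is obtained by taking $t\ge1/\delta$.

The verification strategy of \cite{sdz} now applies to sampled models.
Fix a system prompt and a token encoding of $\Sigma$, and read a response that does
not parse as the empty string.

\begin{corollary}
Suppose that a language model executes each rule of $L$ under greedy decoding, with
a unique most likely token at each position of each response.
Then there is a positive temperature, independent of the computation and of its
length, such that the conclusion of Theorem~\ref{thm:main} holds when the model is
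sampled at this or any lower temperature.
\end{corollary}

\begin{proof}
There are finitely many rules.
For each of them, the probability of the correct response tends to $1$ as the
temperature tends to $0$.
\end{proof}

\section{Related work}

The universality of Lag systems is due to Wang \cite{wang}, and their connection with
decoding is due to \cite{sdz}.
Lewandowski, Machado and Schuurmans \cite{lms} verified the rules of a universal Lag
system for further models, including untrained ones with learned codebooks.
Cui, Wei and He \cite{cwh} stress how much such results depend on the way the context
is managed.
The simulations in \cite{sdz,lms} use exact greedy decoding.
The compounding of errors in long generations is studied in \cite{dziri}.
Meyerson et al.\ \cite{meyerson} control it by repeated calls and voting, which are
carried out by a reliable external program.

Reliable computation from unreliable parts goes back to von Neumann \cite{vn}.
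G\'acs and Reif \cite{gr} gave a simple reliable automaton in three dimensions.
In one dimension the result is due to G\'acs \cite{gacs86,gacs01}, who built on ideas
of Kurdyumov; see also \cite{gray}.
\c{C}apuni and G\'acs \cite{cg} constructed a Turing machine that tolerates faults at
its head.
Hierarchical self-simulation has also been used for tilings \cite{drs} and for quantum
automata \cite{dst}.
From this line of work we take the tower of simulations, its definition by the
recursion theorem, the use of a generalized model for the simulated levels, the
payload track, and the passing of the output down the levels.
The alternation of error amplification with alphabet reduction also resembles Dinur's
proof of the PCP theorem \cite{dinur}.

In all of these reliable machines the underlying array of cells is fixed, and the
probability estimates refer to it.
The parts of our argument that replace this assumption are the repair rule that
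changes lengths, the accounting by pairs, and the description of faults through boxes
cut at surviving cells.
Codes for insertions and deletions \cite{sz,hs} do not suffice for our purpose, because
they assume a reliable encoder and decoder.
Here the decoding is itself subject to insertions and deletions.
We know of no earlier threshold theorem for a uniform one-dimensional machine under
such noise.

\section{Conclusion}

The universality of extended autoregressive decoding survives a constant rate of wrong,
missing and extra tokens.
The accuracy needed per call does not depend on the length of the computation, and all
error correction can be done by the same unreliable model through a window of three
symbols.
An error rate that is bounded away from zero is therefore not, by itself, a limit on how
long a model can compute correctly.

The result has two limitations.
First, the alphabet is enormous and the threshold is tiny, so we make no claim that an
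existing model executes this rule set.
Second, the encoding depends on a time bound, although only through a polylogarithmic
factor.
The reliable Turing machine of \cite{cg} needs no such bound, because it adds levels as
it runs.
Doing the same on a ring is delicate, since noise can write a periodic stretch that looks
locally like the whole ring, and that would then build levels of its own.
We leave this question open.

\end{document}
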